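# Robust MIMO Precoding for Low-Rank Channel Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—Worst-case robust precoding for multi-input multi-output (MIMO) channels is well understood when the channel error lies in a convex set, and the nuclear-norm ball has been suggested as a stand-in for errors of low rank. In this paper, we maximize the worst-case received signal-to-noise ratio (SNR) when the error is bounded in its actual rank and in a Schatten q-norm. This uncertainty set is nonconvex, a saddle point need not exist, and the worst error need not be diagonal in the eigenmodes of the nominal channel. For the Frobenius norm (q = 2), we obtain an optimal precoder in closed form, up to two scalar parameters, for all dimensions and rank bounds. It applies waterfilling to the strongest eigenmodes and inverts the channel, partially or fully, on the other active ones. For every fixed rational q < 2, including the nuclear norm, computing the optimal SNR is NP-hard, yet an explicit precoder attains a fraction 1 − O(1/N) of it on N × N Rayleigh channels with a fixed relative error radius below one. For q > 2, including the spectral norm, the Frobenius solution remains exactly optimal under an explicit condition, which is met by large Rayleigh channels when the rank bound is a small fraction of N and the error radius is not too large.**

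***Index Terms*—Channel inversion, imperfect CSIT, low-rank error, maximin, MIMO, nonconvex uncertainty set, NP-hardness, Schatten norm, worst-case robustness.**

## I. INTRODUCTION

A MIMO transmitter obtains its precoding gain from channel state information (CSIT) that is usually inaccurate by the time it is used. A worst-case robust design accounts for this by specifying a set of possible channel errors and optimizing the performance guaranteed over that set. The outcome depends strongly on the shape of the set.

For the received SNR, robust power allocations over fixed transmit directions were derived in [1], [2]. Those directions were proved optimal for Frobenius-norm and spectral-norm balls in [3] and [4]. Wang, Bengtsson, Ottersten, and Palomar [5] unified these results. They treated all compact convex sets through a saddle point, diagonalized the problem for unitarily-invariant convex sets, and solved it for every Schatten-norm ball. For spectral-norm balls, Loyka and Charalambous established saddle points and diagonal worst errors for the capacity [6] and for a wide class of other criteria [7].

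A ball does not express that only a few propagation paths have changed. A path that appears or is blocked alters the channel by a rank-one matrix, so the error may be large in norm and still have low rank. Following the practice of rank minimization [8], it is suggested in [5] that the nuclear-norm ball approximates uncertainty of this kind. For that ball, the robust precoder divides the power equally among the active eigenmodes. This raises the question of what the robust precoder is when the rank of the error really is bounded.

To our knowledge, this question has not been addressed. A rank bound appears in the compound wiretap model of [9], but there it constrains the channel of an eavesdropper. The Eckart–Young–Mirsky theorem [10] gives the worst error for a given precoder when the rank alone is bounded. It does not apply once the norm is bounded too, because the precoder weights the objective and not the constraint.

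We first show that, for Schatten exponents q ≤ 2, a matrix error does no more harm than suitable random scalar errors on the eigenmodes, which obey the rank and norm bounds on average. The resulting scalar problem is solved by a waterfilling procedure with two parameters. This yields an explicit precoder and a bound on its distance from optimality.

We then prove that this precoder is exactly optimal for the Frobenius norm, and therefore for rank-one errors with any exponent. The solutions in [5] never give a weaker eigenmode more power than a stronger one. Here that order is reversed on all active modes except possibly a group of the strongest. The nuclear-norm design can lose a factor arbitrarily close to the number of transmit antennas.

Finally, we examine the other exponents. For rational q < 2, computing the optimal SNR is NP-hard, and for q < 1 this holds even without a rank bound. For q > 2, we give a sufficient condition for exact optimality. The general problem for q > 2 is left open.

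Among the tools, averaging over sign matrices comes from [11] and [5], and projectors with a prescribed diagonal come from Horn [12]. Projectors and perspective functions are also used to model rank constraints in [13].

Section II states the problem, and Section III constructs the precoder. Sections IV and V treat the Frobenius norm and the other Schatten norms. Section VI gives examples, and Section VII concludes.

*Notation:* The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. We write $\|A\|_{\sigma q}=(\sum_j\sigma_j(A)^q)^{1/q}$, which is a quasi-norm for $q<1$, and $\|A\|_{\sigma\infty}=\sigma_1(A)$. The vector $e_i$ is the $i$th coordinate vector, $1_S$ is the indicator vector of a set $S$, and $(x)_+=\max(x,0)$. By $a\asymp b$ we mean that $a/b$ lies between two positive constants.

## II. PROBLEM STATEMENT

### A. System Model

Consider a link with $N$ transmit antennas, $M$ receive antennas, and white noise. The channel is $\hat H-\Delta\in\mathbb C^{M\times N}$. The transmitter knows the nominal channel $\hat H$ and a set $\mathcal E$ containing the error $\Delta$. It chooses a transmit covariance $Q\succeq0$ with $\operatorname{Tr}Q\le P$, where $P>0$. As in [5], the received SNR is proportional to

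$$\Psi(Q,\Delta)=\operatorname{Tr}\big((\hat H-\Delta)Q(\hat H-\Delta)^H\big).$$

The performance guaranteed by $Q$ and the optimal guarantee are

$$G(Q)=\min_{\Delta\in\mathcal E}\Psi(Q,\Delta),\qquad G^\star=\max_QG(Q).\tag{1}$$

### B. Channel Uncertainty Model

For an integer $r\ge1$, an exponent $q\in(0,\infty]$, and a radius $\varepsilon>0$, we take

$$\mathcal E=\mathcal E(r,q,\varepsilon)=\{\Delta:\operatorname{rank}\Delta\le r,\ \|\Delta\|_{\sigma q}\le\varepsilon\}.\tag{2}$$

Let $n=\min(M,N)$. The Schatten balls of [5] are the cases $r\ge n$, $q\ge1$. We assume $\hat H\notin\mathcal E$, since otherwise $G^\star=0$.

Let $\hat H=U_h\Sigma V_h^H$ be a singular value decomposition (SVD), with singular values $\gamma_1\ge\cdots\ge\gamma_n$. The set (2) is unitarily invariant, so we work in coordinates in which $\hat H=\Sigma$. A covariance $Q$ in these coordinates corresponds to $V_hQV_h^H$. The gain left in mode $i$ by an error $\Delta$ is

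$$g_i(\Delta)=\|(\Sigma-\Delta)e_i\|^2.$$

Errors constructed on the first few modes are padded with zeros.

## III. ROBUST PRECODER FOR SCHATTEN EXPONENTS UP TO TWO

### A. Reduction to Scalar Errors

Upper bounds on $G^\star$ will come from the sign averaging of [11], [5], which does not need convexity.

*Lemma 1:* For all $Q$ and $\Delta\in\mathcal E$, we have $G(Q)\le\sum_iQ_{ii}\,g_i(\Delta)$. Hence, if a random error with values in $\mathcal E$ satisfies $\mathbb E g_i(\Delta)\le z$ for all $i$, then $G^\star\le Pz$.

*Proof:* Draw a sequence of independent uniform signs. Let $J_M$ and $J_N$ be the diagonal matrices formed from its first $M$ and first $N$ terms. Then $J_M\Delta J_N\in\mathcal E$ and $\Sigma-J_M\Delta J_N=J_M(\Sigma-\Delta)J_N$. Thus $G(Q)\le\Psi(J_NQJ_N,\Delta)$, and the expectation of $J_NQJ_N$ is the diagonal part of $Q$. ■

Lower bounds will come from the next lemma, which replaces an arbitrary matrix error by random scalar errors.

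*Lemma 2:* Let $0<q\le2$ and $\Delta\in\mathcal E$. There are nonnegative random variables $T_1,\dots,T_n$ with $g_i(\Delta)\ge\mathbb E(\gamma_i-T_i)^2$ for all $i\le n$ and

$$\sum_i\Pr(T_i>0)\le r,\qquad\sum_i\mathbb ET_i^q\le\varepsilon^q.\tag{3}$$

*Proof:* Let $\Delta=\sum_j\delta_ju_jv_j^H$ be an SVD with all $\delta_j>0$. For $i\le n$, set

$$\beta_{ij}=|u_j(i)|^2,\qquad t_{ij}=\delta_j|v_j(i)|/|u_j(i)|,$$

with $t_{ij}=0$ if $\beta_{ij}=0$. All row and column sums of $(\beta_{ij})$ are at most one, and

$$\sum_i\beta_{ij}t_{ij}^2\le\delta_j^2.\tag{4}$$

Let $T_i$ equal $t_{ij}$ with probability $\beta_{ij}$, and zero with the remaining probability. We have $|\Delta_{ii}|\le\sum_j\beta_{ij}t_{ij}$ and $\|\Delta e_i\|^2=\sum_j\delta_j^2|v_j(i)|^2\ge\sum_j\beta_{ij}t_{ij}^2$. Therefore

$$g_i(\Delta)\ge\gamma_i^2-\sum_j\beta_{ij}(2\gamma_it_{ij}-t_{ij}^2)=\mathbb E(\gamma_i-T_i)^2.\tag{5}$$

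The first bound in (3) follows from $\sum_{i,j}\beta_{ij}\le\operatorname{rank}\Delta$. Since $s\mapsto s^{q/2}$ is concave, Jensen's inequality and (4) give $\sum_i\beta_{ij}t_{ij}^q\le\delta_j^q$. Summing over $j$ gives the second bound. ■

This leads to the scalar problem

$$\text{minimize }\max_{i\le n}\mathbb E(\gamma_i-T_i)^2\quad\text{over nonnegative }T_i\text{ satisfying (3)}.\tag{6}$$

### B. Waterfilling Solution With Two Parameters

An error of size $t$ on a mode of gain $\gamma$ removes $2\gamma t-t^2$ from the squared gain. It uses $t^q$ of the norm budget and one unit of rank. If a unit of rank is priced at $\theta\ge0$, the most economical size minimizes

$$\frac{\theta+t^q}{2\gamma t-t^2},\qquad0<t\le\gamma.\tag{7}$$

The derivative of (7) has the sign of $\Theta(t)-\theta$, where

$$\Theta(t)=\frac{t^q\,[(2-q)t+2(q-1)\gamma]}{2(\gamma-t)}.\tag{8}$$

Put $c_q=2(1-q)/(2-q)$ for $q<1$, and $c_q=0$ for $1\le q\le2$. The function $\Theta$ is negative on $(0,c_q\gamma)$ and increases strictly from $0$ to $\infty$ on $[c_q\gamma,\gamma)$. Let $\tau(\gamma,\theta)$ be the root of $\Theta(t)=\theta$ in the latter interval, and let $\tau(\gamma,\infty)=\gamma$. For finite $\theta$, this is the unique minimizer of (7), except that $\tau=0$ when $\theta=0$ and $q\ge1$.

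Given a water level $\mu$, call the $k$ modes with $\gamma_i>\mu$ *active*. For $i\le k$, define

$$t_i=\max\{\tau(\gamma_i,\theta),\ \gamma_i-\mu\},\qquad x_i=\frac{\gamma_i^2-\mu^2}{2\gamma_it_i-t_i^2}\in(0,1].\tag{9}$$

An error of size $t_i$, occurring with probability $x_i$, lowers the mean squared gain of mode $i$ to exactly $\mu^2$. We choose $(\mu,\theta)$ so that

$$\begin{aligned}R(\mu,\theta)&\triangleq\sum_{i\le k}x_i\le r,&&\text{with equality if }\theta>0,\\ B(\mu,\theta)&\triangleq\sum_{i\le k}x_it_i^q\le\varepsilon^q,&&\text{with equality if }\theta<\infty.\end{aligned}\tag{10}$$

*Proposition 1:* Let $0<q\le2$. Then (10) has a solution with $0<\mu<\gamma_1$ and $0\le\theta\le\infty$. For every such solution, $\mu^2$ is the optimal value of (6).

*Proof:* See Appendix A, which also shows how to find $(\mu,\theta)$ by nested bisection. ■

Fix such a solution. For $i\le k$, let

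$$w_i=\frac{q\,t_i^{q-1}}{2(\gamma_i-t_i)}\ \text{ if }\theta<\infty,\qquad w_i=\gamma_i^{-2}\ \text{ if }\theta=\infty.$$

The proposed precoder is

$$Q^\circ=\operatorname{diag}(p_1,\dots,p_k,0,\dots,0),\qquad p_i=\frac{Pw_i}{\sum_{j\le k}w_j}.\tag{11}$$

*Theorem 1:* Let $0<q\le2$, and put $\omega=\max_{i\le k}(t_i/\varepsilon)^q$, so that $\omega\le(\gamma_1/\varepsilon)^q$. Then

$$P\mu^2\le G(Q^\circ)\le G^\star\le P\big(\mu^2+\omega(\gamma_1^2-\mu^2)\big).$$

*Proof:* See Appendix B. ■

Call an active mode *saturated* if $x_i=1$, that is, if $t_i=\gamma_i-\mu$. The allocation (11) treats saturated and unsaturated modes differently.

*Corollary 1:* The saturated modes, if any, are the strongest ones, and their powers are proportional to $(\gamma_i-\mu)^{q-1}$. Two unsaturated active modes with $\gamma_i>\gamma_j$ satisfy

$$\Big(\frac{\gamma_j}{\gamma_i}\Big)^2\le\frac{p_i}{p_j}<\frac{\gamma_j}{\gamma_i}.\tag{12}$$

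*Proof:* The case $\theta=\infty$ is immediate, so let $\theta<\infty$. By (8), $\tau/\gamma$ is nonincreasing in $\gamma$. Hence $\gamma-\tau$ is increasing, which together with (11) proves the first claim. On an unsaturated mode, stationarity shows that $w_i$ is the minimum of (7). Therefore

$$\gamma_iw_i=\min_{0<t\le\gamma_i}\frac{\theta+t^q}{2t-t^2/\gamma_i},\qquad\gamma_i^2w_i=\min_{0<c\le1}\frac{\theta+c^q\gamma_i^q}{2c-c^2}.$$

The first expression decreases strictly in $\gamma_i$, and the second increases. ■

On saturated modes we recover the formula of [5, Theorem 6]. On the other active modes, (12) is a form of channel inversion. A low-rank error can reach only a few directions, so the transmitter avoids making any direction much more valuable than the rest.

## IV. ROBUST PRECODER FOR THE FROBENIUS NORM

### A. Optimal Robust Precoder

The scalar errors in (6) meet the constraints only on average. For $q=2$, one nondiagonal matrix reproduces their effect while lying in $\mathcal E$, and this closes the gap in Theorem 1. We use the following case of Horn's theorem [12]: a vector in $[0,1]^k$ whose sum is an integer $m$ is the diagonal of an orthogonal projector of rank $m$.

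*Theorem 2:* Let $q=2$, and let $(\mu,\theta)$ solve (10).

1) The precoder $Q^\circ$ is optimal, and $G^\star=P\mu^2$. The active powers satisfy $p_i\propto\gamma_i^{-2}$ if $\theta=\infty$, and otherwise

$$p_i\ \propto\ \max\left\{\frac{\gamma_i}{\mu}-1,\ \ \frac{\theta+\sqrt{\theta^2+4\theta\gamma_i^2}}{2\gamma_i^2}\right\}.\tag{13}$$

2) A worst error for $Q^\circ$ is $\Delta^\circ=\Pi\operatorname{diag}(t_1,\dots,t_k)$, where $\Pi$ is any orthogonal projector with diagonal $(x_1,\dots,x_k)$.

3) If $\theta<\infty$ and no $\gamma_i$ equals $\mu$, every optimal covariance has the same diagonal as $Q^\circ$.

*Proof:* If $\theta>0$, then $\sum_ix_i=r$. If $\theta=0$, then every $x_i$ equals one and $k\le r$. In both cases $\Pi$ exists and has rank at most $r$. Since $\|\Pi e_i\|^2=\Pi_{ii}=x_i$, we obtain

$$\|\Delta^\circ\|_{\sigma2}^2=\sum_ix_it_i^2\le\varepsilon^2,\qquad g_i(\Delta^\circ)=\gamma_i^2-x_i(2\gamma_it_i-t_i^2)=\mu^2\quad(i\le k).$$

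The other modes have squared gain at most $\mu^2$. Lemma 1 gives $G^\star\le P\mu^2$, and Theorem 1 gives $G(Q^\circ)\ge P\mu^2$. This proves optimality and statement 2).

For finite $\theta$, the weight $w=t/(\gamma-t)$ increases with $t$. It equals $\gamma/\mu-1$ at $t=\gamma-\mu$. At $t=\tau$, (8) becomes $\gamma^2w^2=\theta(1+w)$. These facts give (13).

For statement 3), let $Q$ be optimal. Lemma 1, applied to $\Delta^\circ$, forces $\sum_{i\le k}Q_{ii}=P$. Applied to the errors $\Pi\operatorname{diag}(s)$, it shows that $s=t$ minimizes $\sum_iQ_{ii}x_i(\gamma_i-s_i)^2$ subject to $\sum_ix_is_i^2\le\varepsilon^2$. Hence $Q_{ii}(\gamma_i-t_i)=\lambda t_i$ for a common multiplier $\lambda$, which is (11). ■

For $r=1$, the set (2) does not depend on $q$. Theorem 2 therefore settles the rank-one problem for every exponent.

The value $\mu^2$ is also the optimum of the second-order cone program

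$$\min z\quad\text{s.t.}\quad\gamma_i^2-2\gamma_iy_i+s_i\le z,\quad y_i^2\le x_is_i,\quad x_i\le1,\quad\sum_ix_i\le r,\quad\sum_is_i\le\varepsilon^2$$

in nonnegative variables. Indeed, (9) supplies the feasible point $y_i=x_it_i$, $s_i=x_it_i^2$, with zeros on the inactive modes. Conversely, a feasible point gives variables for (6) by letting $T_i=y_i/x_i$ with probability $x_i$ and $T_i=0$ otherwise. Thus the ellipsoid method computes $G^\star$ in time polynomial in the input length and the number of digits required.

### B. Comparison With Convex Uncertainty Sets

*Corollary 2:* Let $q=2$. Exactly one of the following holds.

1) All active modes are saturated. Then $k\le r$, and $Q^\circ$ is the robust precoder of [5] for the Frobenius ball of radius $\varepsilon$.

2) Some active mode is unsaturated. Then $k\ge r+1$, and problem (1) has no saddle point.

*Proof:* In the first case, (10) reads $k\le r$ and $\sum_i(\gamma_i-\mu)_+^2=\varepsilon^2$, and $p_i\propto\gamma_i-\mu$. This is the solution in [5, Theorem 6]. In the second case $\theta>0$, so $r=\sum_ix_i<k$ and $\gamma_{r+1}>\mu$. By [10], $\sigma_1(\Sigma-\Delta)\ge\gamma_{r+1}$ whenever $\operatorname{rank}\Delta\le r$. Hence $\min_\Delta\max_Q\Psi\ge P\gamma_{r+1}^2>G^\star$. ■

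The nuclear-norm ball is the convex hull of the rank-one set, and so is its tightest convex substitute. Even so, designing for it can be costly.

*Proposition 2:* Let $M=N\ge3$ and $r=1$. Let $Q_*$ be the robust precoder of [5] for the nuclear-norm ball of radius $\varepsilon<\|\hat H\|_{\sigma1}$. The ratio $G^\star/G(Q_*)$ can be arbitrarily close to $N$.

*Proof:* Take singular values $(L,1,\eta,\dots,\eta)$ with $L>1>\eta>0$, and $\varepsilon=L+1$. The water level of [5] is $(N-2)\eta/N<\eta$, so $Q_*=PI/N$. The error $Le_1e_1^H$ gives $G(Q_*)\le P(1+(N-2)\eta^2)/N$. Now let $Q$ have powers proportional to $(L^{-2},1,0,\dots,0)$. Then $\Sigma Q^{1/2}$ has two equal singular values, and [10] gives $G(Q)\ge P/(1+L^{-2})$. Let $L\to\infty$ and $\eta\to0$. The ratio stays at most $N$, because every feasible covariance is dominated by $NQ_*$. ■

## V. ROBUST PRECODER FOR OTHER SCHATTEN NORMS

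### A. Exponents Below Two

For $q<2$, superposing errors of different sizes uses strictly more of the norm budget than choosing between them at random. To attain the value of (6), the errors must then fill the budget with whole modes, and this is a partition problem.

*Theorem 3:* Fix a rational $q\in(0,2)$, and let $P=1$. Given a rational diagonal matrix $\hat H$, an integer $r$, and rationals $\varepsilon$ and $z$, it is NP-hard to decide whether $G^\star\le z$. For $q<1$, this remains true with $r=M=N$, that is, without a rank constraint.

*Proof:* See Appendix C. ■

Unless P = NP, the Frobenius norm is thus the only rational exponent in $(0,2]$ for which the rank-constrained value can be computed to arbitrary precision in polynomial time. Likewise, the range $q\ge1$ in [5] cannot be enlarged. The reduction uses exponentially fine precision, so it does not exclude good approximations such as Theorem 1.

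### B. Exponents Above Two

Let $2<q\le\infty$ and $\delta=r^{-1/q}\varepsilon$. Hölder's inequality gives

$$\mathcal E(r,q,\varepsilon)\subseteq\mathcal E(r,2,\sqrt r\,\delta).\tag{14}$$

Errors with exactly $r$ nonzero singular values, all equal to $\delta$, belong to both sets. The next theorem gives a condition under which these errors already determine the value.

*Theorem 4:* Let $2<q\le\infty$, and suppose that $\hat H\notin\mathcal E(r,2,\sqrt r\,\delta)$. Compute $\mu,\theta,t_i,x_i$, and $Q^\circ$ for that Frobenius set. Put $d_i=t_i^2-\delta^2$ and $Z=\sum_{i\le k}x_i(d_i)_+$. If $0<\theta<\infty$ and

$$x_i\,(Z+r|d_i|)\le Z\qquad\text{for all }i\le k,\tag{15}$$

then $Q^\circ$ is optimal for $\mathcal E(r,q,\varepsilon)$, and $G^\star=P\mu^2$.

*Proof:* See Appendix D. ■

### C. Large Arrays

The bound of Theorem 1 and condition (15) are both effective when there are many eigenmodes.

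*Corollary 3:* Let $M=N\to\infty$, and let $\hat H$ have i.i.d. $\mathcal{CN}(0,1/N)$ entries. The following hold almost surely.

1) Fix $0<q\le2$ and $s\in(0,1)$, and let $\varepsilon=s\|\hat H\|_{\sigma q}$. Then $G(Q^\circ)\ge(1-O(1/N))G^\star$, uniformly in $r$.

2) Fix $2<q\le\infty$ and $\delta\in(0,2)$. There is $\rho_0>0$, depending only on $\delta$, with the following property. For fixed $\rho\in(0,\rho_0)$, $r=\lfloor\rho N\rfloor$, and $\varepsilon=r^{1/q}\delta$, the precoder of Theorem 4 is exactly optimal for all large $N$. It uses $k\asymp\rho^{3/5}N$ eigenmodes, none of them saturated.

*Proof:* See Appendix E. ■

For the spectral-norm ball, beamforming is always robust [4], [5]. Under the rank bound in statement 2), the optimal precoder above instead uses a positive fraction of all eigenmodes, and the strongest mode receives the least power among them.

## VI. NUMERICAL RESULTS

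We evaluate the formulas on two small examples with $q=2$ and $P=1$.

First, let $\hat H=\operatorname{diag}(16,9)$, $r=1$, and $\varepsilon^2=511/4$. Conditions (10) hold with

$$\theta=576,\qquad\mu^2=259/4,\qquad t=(12,8),\qquad x=(51/64,\,13/64).$$

The table compares $Q^\circ$ with the designs of [5] for three balls of radius $\varepsilon$. The upper bounds come from the rank-one error $\varepsilon e_1e_1^H$.

| Design | Powers $(p_1,p_2)$ | Guarantee $G(Q)$ |
|---|---|---|
| Spectral-norm ball | (1, 0) | ≤ 22.1 |
| Frobenius-norm ball | (0.744, 0.256) | ≤ 37.2 |
| Nuclear-norm ball | (1/2, 1/2) | ≤ 51.6 |
| Theorem 2 | (3/11, 8/11) | 64.75 |

The optimal design puts 73% of the power on the weaker mode. Restricting the errors to diagonal rank-one matrices would give a maximin value of about 65.8, which no precoder can guarantee.

Second, add a mode of gain $6\mu\approx48.3$, and take $r=2$ and $\varepsilon^2=3493/2$. The parameters $\mu$ and $\theta$ are unchanged, and the new mode is saturated. From the strongest mode to the weakest, the optimal powers are $(5,3,8)/16$. The optimal allocation therefore need not be monotone in either direction.

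## VII. CONCLUSION

We have studied worst-case robust MIMO precoding for channel errors bounded in both rank and Schatten norm. For the Frobenius norm, the problem has an exact solution that combines waterfilling with channel inversion. For smaller rational exponents, the optimal value is NP-hard to compute, while the same construction gives a precoder with an explicit suboptimality bound. For larger exponents, we proved exact optimality under condition (15). The solution and its complexity outside that condition remain open for $r\ge2$.

## APPENDIX

### A. Proof of Proposition 1

*A scalar inequality.* Let $0<\mu<\gamma_1$ and $\theta<\infty$ be arbitrary. We claim that, for every active $i$ and all $t\ge0$,

$$w_i\big((\gamma_i-t)^2-\mu^2\big)+t^q+\theta\,\mathbf 1\{t>0\}\ \ge\ x_i(t_i^q+\theta).\tag{16}$$

It suffices to consider $t\le\gamma_i$. Regard the cost $C=t^q+\theta\mathbf 1\{t>0\}$ as a function of $\ell=2\gamma_it-t^2$. For $0<t<\gamma_i$,

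$$\frac{dC}{d\ell}=\frac{qt^{q-1}}{2(\gamma_i-t)}.$$

This derivative increases wherever $(2-q)t>(1-q)\gamma_i$, and in particular for $t>\tau=\tau(\gamma_i,\theta)$.

Let $\hat C$ agree with $C$ for $t\ge\tau$ and be linear in $\ell$ between $t=0$ and $t=\tau$. If $\tau>0$, the slope of the linear part is the minimum of (7), which equals $dC/d\ell$ at $\tau$. In all cases, $\hat C$ is convex and $\hat C\le C$. At $\ell=\gamma_i^2-\mu^2$, it has value $x_i(t_i^q+\theta)$ and slope $w_i$. The tangent inequality at this point is (16).

Taking expectations and summing, we obtain, for all nonnegative $T_i$,

$$\sum_{i\le k}w_i\big(\mathbb E(\gamma_i-T_i)^2-\mu^2\big)\ge B-\sum_i\mathbb ET_i^q+\theta\Big(R-\sum_i\Pr(T_i>0)\Big).\tag{17}$$

For $\theta=\infty$, we have $\mathbb E(\gamma_i-T_i)^2\ge\gamma_i^2\Pr(T_i=0)$. The left side of (17) is then at least $R-\sum_i\Pr(T_i>0)$. In either case, (3) and (10) imply

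$$\sum_{i\le k}w_i\,\mathbb E(\gamma_i-T_i)^2\ge\mu^2\sum_{i\le k}w_i.\tag{18}$$

So the value of (6) is at least $\mu^2$. It is attained by letting $T_i=t_i$ with probability $x_i$, and $T_i=0$ otherwise.

*Existence.* Let $\mu_0$ be the least $\mu\ge0$ with

$$R(\mu,\infty)=\sum_{\gamma_i>\mu}(1-\mu^2/\gamma_i^2)\le r.$$

Suppose that $B(\mu_0,\infty)\le\varepsilon^q$. Then $\mu_0>0$, because $\hat H\notin\mathcal E$. Hence $R(\mu_0,\infty)=r$, and $(\mu_0,\infty)$ solves (10).

Suppose instead that $B(\mu_0,\infty)>\varepsilon^q$. For $\mu\in(\mu_0,\gamma_1)$, the function $R(\mu,\cdot)$ is continuous and nonincreasing on $[0,\infty]$, and $R(\mu,\infty)<r$. Let $\theta(\mu)<\infty$ be the least $\theta$ with $R(\mu,\theta)\le r$. This choice satisfies the first line of (10). Put $b(\mu)=B(\mu,\theta(\mu))$.

By (17), $b(\mu)$ is the minimum of $\sum_i\mathbb ET_i^q$ subject to $\sum_i\Pr(T_i>0)\le r$ and $\mathbb E(\gamma_i-T_i)^2\le\mu^2$ for all $i$. These quantities are linear in the laws of the $T_i$. Hence $b$ is a convex nonincreasing function of $\mu^2$, and is continuous on $(\mu_0,\gamma_1)$. Mixing with $T=0$ shows that $b(\mu)\to0$ as $\mu\uparrow\gamma_1$.

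As $\mu\downarrow\mu_0$, we have $t_i\to\gamma_i$ whenever $\gamma_i>\mu_0$. For $\mu_0=0$, this follows from $t_i\ge\gamma_i-\mu$. For $\mu_0>0$, it follows from $x_i\ge1-\mu^2/\gamma_i^2$ and $\sum_ix_i\le r=R(\mu_0,\infty)$. Thus $\liminf b(\mu)\ge B(\mu_0,\infty)>\varepsilon^q$.

Some $\mu$ therefore satisfies $b(\mu)=\varepsilon^q$, and $(\mu,\theta(\mu))$ solves (10). By monotonicity, both $\theta(\mu)$ and $\mu$ can be found by bisection.

### B. Proof of Theorem 1

Since $\Psi(Q^\circ,\Delta)=\sum_ip_ig_i(\Delta)$, Lemma 2 and (18) give $G(Q^\circ)\ge P\mu^2$.

If $\omega\ge1$, the upper bound follows from $G^\star\le P\gamma_1^2$. Let $\omega<1$, and consider the polytope $\mathcal K=\{z\in[0,1]^k:\sum_iz_i\le r\}$. Its vertices are the vectors $1_S$ with $|S|\le r$. Adjacent vertices differ by adding, removing, or exchanging one element. The linear function $f(z)=\sum_iz_it_i^q$ therefore changes by at most $\omega\varepsilon^q$ along an edge.

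The point $(1-\omega)x$ lies in $\mathcal K\cap\{f\le(1-\omega)\varepsilon^q\}$. Each vertex of this smaller polytope lies on an edge of $\mathcal K$, and both ends of that edge satisfy $f\le\varepsilon^q$. Hence there is a random set $S$ with $\mathbb E1_S=(1-\omega)x$ that always satisfies $|S|\le r$ and $f(1_S)\le\varepsilon^q$.

The error $\Delta=\sum_{i\in S}t_ie_ie_i^H$ belongs to $\mathcal E$. For $i\le k$, it gives $\mathbb Eg_i(\Delta)=\mu^2+\omega(\gamma_i^2-\mu^2)$, and the other modes have squared gain at most $\mu^2$. Lemma 1 completes the proof.

### C. Proof of Theorem 3

The PARTITION problem remains NP-complete when the two parts must have equal cardinality [14, Problem SP12]. After centering and scaling the data, it takes the following form. Given an even $n$ and integers $a_1,\dots,a_n$ with $\sum_ia_i=0$, decide whether some set $S$ satisfies

$$|S|=n/2,\qquad\sum_{i\in S}a_i=0.\tag{19}$$

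In this proof, positive constants $c,C$ and implied constants depend only on $q$, and the modes need not be sorted. Let

$$A=\max\{1,|a_1|,\dots,|a_n|\},\qquad\eta=\frac{\eta_0}{n^2A^3},\qquad\zeta=\eta A,$$

where $\eta_0$ is a sufficiently small positive rational constant.

*Construction.* Take $M=N=n$. Let $(\theta,r)=(0,n)$ if $q<1$, and $(\theta,r)=(1,n/2)$ if $1\le q<2$. Set

$$t_i=(1+\eta a_i)^{1/q},\qquad\gamma_i=t_i\,\frac{2\theta+(2-q)t_i^q}{2\theta+2(1-q)t_i^q},\qquad\ell_i=2\gamma_it_i-t_i^2.$$

We have $t_i=1+O(\zeta)$, so the denominator is positive and bounded away from zero. Moreover $\gamma_i>t_i$, and (8) shows that $t_i=\tau(\gamma_i,\theta)$.

Choose $\mu^2$ so that the numbers $x_i=(\gamma_i^2-\mu^2)/\ell_i$ sum to $n/2$. Then $\mu^2$ is a weighted mean of the positive numbers $\gamma_i^2-\ell_i/2$, and $x_i=1/2+O(\zeta)$. Finally, let $\hat H=\operatorname{diag}(\gamma_i)$ and

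$$\varepsilon^q=\sum_ix_it_i^q=\frac n2+\eta\sum_i\Big(x_i-\frac12\Big)a_i=\frac n2+O(n\zeta^2).\tag{20}$$

*Case 1: Some $S$ satisfies (19).* Let $\xi=\max_i|x_i-1/2|=O(\zeta)$, and define

$$y^\pm=x\pm(1/2-\xi)(1_S-1_{S^c}).$$

Each $y\in\{y^+,y^-\}$ lies in $[0,1]^n$ and has $y_i(1-y_i)=O(\zeta)$. By (19), it also satisfies $\sum_iy_i=n/2$ and $\sum_iy_it_i^q=\varepsilon^q$.

Let $\Pi$ be a projector of rank $n/2$ with diagonal $y$. Put $\Delta=\Pi\operatorname{diag}(t_i)$ and $K=\operatorname{diag}(t_i^2-1)$. Then $\Delta\Delta^H=\Pi+\Pi K\Pi$, and the entries of $K$ are $O(\zeta)$. Expanding $(1+s)^{q/2}$ to second order gives

$$\|\Delta\|_{\sigma q}^q-\sum_iy_it_i^q=\binom{q/2}{2}\big(\operatorname{Tr}(\Pi K\Pi K)-\operatorname{Tr}(\Pi K^2)\big)+O(n\zeta^3).$$

Since $\sum_{j\ne i}|\Pi_{ij}|^2=y_i(1-y_i)=O(\zeta)$, we also have

$$\operatorname{Tr}(\Pi K^2)-\operatorname{Tr}(\Pi K\Pi K)=\frac12\sum_{i\ne j}(K_{ii}-K_{jj})^2|\Pi_{ij}|^2=O(n\zeta^3).$$

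Thus $\|\Delta\|_{\sigma q}=\varepsilon(1+O(\zeta^3))$. Scaling $\Delta$ by a factor $1+O(\zeta^3)$ produces an error in $\mathcal E$ with gains $\gamma_i^2-y_i\ell_i+O(\zeta^3)$. Choose between $y^+$ and $y^-$ with equal probability. Lemma 1 then gives

$$G^\star\le\mu^2+C\zeta^3=\mu^2+C\eta_0\,\eta^2/n^2.\tag{21}$$

*Case 2: No $S$ satisfies (19).* Let $w_i=(\theta+t_i^q)/\ell_i\asymp1$, and define

$$h_i(t)=\theta+t^q-w_i(2\gamma_it-t^2),\qquad\psi(u)=1-\frac q2+\frac q2u^2-u^q.$$

Because $t_i$ uniquely minimizes (7), the function $h_i$ is positive on $(0,\infty)$ except at $t_i$. There

$$h_i''(t_i)=qt_i^{q-2}\Big(q-1+\frac{t_i}{\gamma_i-t_i}\Big)>0,$$

since $(2-q)t_i>(1-q)\gamma_i$. Also, $h_i$ grows quadratically, and $h_i(t)/t^q$ tends to $1$ or $\infty$ as $t\downarrow0$. Similarly, $\psi$ is positive on $[0,\infty)$ except at $1$, has $\psi''(1)=q(2-q)>0$, and grows quadratically. By compactness, uniformly for $t_i$ near $1$,

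$$h_i(t)\ge ct^q\ \ (t\le\tfrac34),\qquad h_i(t)\ge c(t-t_i)^2\ \ (t\ge\tfrac14),\qquad\psi(u)\ge c(u-1)^2.$$

Define $f_i(\delta)=\delta^q$ for $0<\delta\le1/2$, and $f_i(\delta)=\min\{1,(\delta-t_i)^2\}$ for $\delta>1/2$. There is a constant $c_1>0$ such that

$$h_i(t)+\delta^q\psi(t/\delta)\ge c_1f_i(\delta)\qquad\text{for all }t\ge0,\ \delta>0.\tag{22}$$

If $|t-\delta|\ge\delta/2$, this holds because the second term is at least $c\delta^q/4$. Otherwise $\delta/2<t<3\delta/2$, and there are three ranges:

- For $\delta\le1/2$, use $h_i(t)\ge ct^q$.
- For $1/2<\delta\le4$, the left side is at least a constant times $(t-t_i)^2+(t-\delta)^2$.
- For $\delta>4$, we have $t>2$, so $h_i(t)$ is bounded below by a positive constant.

Now take any $\Delta\in\mathcal E$, with $\delta_j,\beta_{ij},t_{ij}$ as in Lemma 2. Here $\sum_i\beta_{ij}=1$, since the matrices are square. Put $D=\sum_iw_i(g_i(\Delta)-\mu^2)$. We have $\sum_iw_i(\gamma_i^2-\mu^2)=\theta n/2+\varepsilon^q$, so (5) gives

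$$D\ge\frac{\theta n}2+\varepsilon^q-\sum_{i,j}\beta_{ij}\big(\theta+t_{ij}^q-h_i(t_{ij})\big).$$

Our choice of $(\theta,r)$ ensures that $\theta\operatorname{rank}\Delta\le\theta n/2$. By (4),

$$\sum_i\beta_{ij}t_{ij}^q\le\delta_j^q-\delta_j^q\sum_i\beta_{ij}\psi(t_{ij}/\delta_j).$$

Together with (22), these inequalities yield

$$D\ge\Big(\varepsilon^q-\sum_j\delta_j^q\Big)+c_1\sum_{i,j}\beta_{ij}f_i(\delta_j),\tag{23}$$

where both terms are nonnegative.

The matrix $(\beta_{ij})$ consists of columns of a doubly stochastic matrix. By Birkhoff's theorem, there is an injection $j\mapsto i(j)$ with $\sum_jf_{i(j)}(\delta_j)\le D/c_1$. Suppose that $D<c_1$, and let $S=\{i(j):\delta_j>1/2\}$. Then

$$\sum_{\delta_j\le1/2}\delta_j^q+\sum_{\delta_j>1/2}(\delta_j-t_{i(j)})^2\le D/c_1<1.$$

The function $\delta^q$ is Lipschitz on $[1/2,3]$. Using (23) and the Cauchy–Schwarz inequality, we obtain

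$$\Big|\sum_{i\in S}t_i^q-\varepsilon^q\Big|\le C\sqrt{nD}.$$

By (20), the expression inside the absolute value is $|S|-n/2+\eta\sum_{i\in S}a_i+O(n\zeta^2)$. Since (19) fails and the $a_i$ are integers, its magnitude is at least $\eta/2$ for small $\eta_0$. Hence $D\ge c\eta^2/n$, and this also holds when $D\ge c_1$. The precoder with powers proportional to $w_i$ therefore shows that

$$G^\star\ge\mu^2+c\,\eta^2/n^2.\tag{24}$$

*Rounding.* The constants in (21) and (24) do not depend on $\eta_0$. For small $\eta_0$, the two bounds are separated by a gap of order $\eta^2/n^2$, whose logarithm is polynomially bounded in the input length.

The quantity $\sqrt{G^\star}$ is 1-Lipschitz in $\hat H$ for the spectral norm. It is also 1-Lipschitz in $\varepsilon$, as one sees by rescaling the errors and using $\sigma_1(\Delta)\le\varepsilon$. We may therefore replace the $\gamma_i$, the radius $\varepsilon$, and a threshold $z$ in the middle of the gap by rational approximations with polynomially many digits. For fixed rational $q$, these are computable in polynomial time. Then $G^\star\le z$ holds exactly when (19) is solvable.

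### D. Proof of Theorem 4

By (14) and Theorem 2, $G(Q^\circ)\ge P\mu^2$. It remains to prove $G^\star\le P\mu^2$.

Both constraints in (10) are tight, so $\sum_ix_i=r$ and $\sum_ix_id_i=0$. If $Z=0$, then all $t_i$ equal $\delta$. The error $\Delta^\circ=\delta\Pi$ then lies in $\mathcal E(r,q,\varepsilon)$, and Lemma 1 applies.

Let $Z>0$, and split the active modes into $I_+=\{i:d_i>0\}$ and $I_-=\{j:d_j\le0\}$. For $i\in I_+$ and $j\in I_-$, define

$$\alpha_{ij}=\frac{-d_j}{d_i-d_j},\qquad u_{ij}=\sqrt{\alpha_{ij}}\,e_i+\sqrt{1-\alpha_{ij}}\,e_j,\qquad z_{ij}=\frac{x_ix_j(d_i-d_j)}Z.$$

The matrix $u_{ij}u_{ij}^H\operatorname{diag}(t)$ is supported on modes $i$ and $j$. Its only nonzero singular value is $\delta$, because $\alpha_{ij}t_i^2+(1-\alpha_{ij})t_j^2=\delta^2$. Direct summation gives

$$\sum_jz_{ij}\alpha_{ij}=x_i,\qquad\sum_iz_{ij}(1-\alpha_{ij})=x_j,\qquad\sum_{i,j}z_{ij}=r.\tag{25}$$

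The weights $z_{ij}$ incident to any mode $m$ sum to at most $x_m(Z+r|d_m|)/Z$, which is at most one by (15). Thus $z$ is a fractional bipartite matching of integer size $r$. By the integrality of network flows [15], it is the mean of a random matching $\mathcal M$ with exactly $r$ edges.

Set $\Pi=\sum_{(i,j)\in\mathcal M}u_{ij}u_{ij}^H$ and $\Delta=\Pi\operatorname{diag}(t)$. The summands occupy disjoint pairs of modes. Hence $\Pi$ is a projector, and $\Delta$ has exactly $r$ nonzero singular values, all equal to $\delta$. So $\Delta\in\mathcal E(r,q,\varepsilon)$. By (25), $\mathbb E\Pi_{mm}=x_m$, which gives $\mathbb Eg_m(\Delta)=\mu^2$ on all active modes. Lemma 1 completes the proof.

### E. Proof of Corollary 3

Almost surely, $\gamma_1\to2$, and the empirical distribution function of the $\gamma_i$ converges uniformly to that of the density $\sqrt{4-\gamma^2}/\pi$ on $[0,2]$ [16].

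For statement 1), we have $\sum_i\gamma_i^q\asymp N$, so $\omega=O(1/N)$. By (9) and (10),

$$\sum_{\gamma_i>\mu}(1-\mu^2/\gamma_i^2)(\gamma_i-\mu)^q\le s^q\sum_i\gamma_i^q.$$

Since $s<1$, this keeps $\mu$ bounded away from zero, uniformly in $r$. Theorem 1 gives the claim.

For statement 2), constants depend only on $\delta$, and $N$ is large in terms of $\rho$. Let $y=\gamma_1-\mu$. From $\sum_i(1-\mu^2/\gamma_i^2)_+\le r$, we see that $\limsup_Ny\to0$ as $\rho\to0$. In particular, we may assume $y<\delta/2$ and $\mu>\delta$.

If $\theta=0$, then all $t_i\le y<\delta$. If $\theta=\infty$, then all $t_i>\delta$. Each contradicts (10) with squared radius $r\delta^2$. Hence $0<\theta<\infty$, and $\delta^2$ is the mean of the $t_i^2$ with weights $x_i/r$.

For the Frobenius exponent, (8) gives

$$\frac{\partial\tau}{\partial\gamma}=\frac{\tau^2}{\gamma(2\gamma-\tau)}\in(0,1).$$

So $t_i$ is a 1-Lipschitz function of $\gamma_i$, and $|t_i-\delta|\le y$. It follows that $t_i>y$, and no mode is saturated. We also obtain

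$$x_i\asymp\gamma_i-\mu,\qquad|d_i|\le Cy,\qquad d_i-d_j\ge c(\gamma_i-\gamma_j)\quad\text{when }\gamma_i\ge\gamma_j.$$

Since $r=\sum_ix_i\le CNy$, we have $y\ge c\rho$. The square-root edge of the limiting density now gives $k\asymp Ny^{3/2}$. It also shows that each of the intervals $[\mu+y/4,\mu+y/2]$ and $[\mu+3y/4,\mu+y]$ contains at least $ck$ singular values. Consequently $r\asymp ky$, and the $x_i$ belonging to each interval sum to at least $cr$.

On at least one of the two intervals, $|d_i|\ge cy$ throughout. Therefore $2Z=\sum_ix_i|d_i|\ge cry$, and

$$x_i\big(1+r|d_i|/Z\big)\le Cy.$$

This is below one for small $\rho$, which proves (15). Finally, $r\asymp Ny^{5/2}$ gives $k\asymp\rho^{3/5}N$.
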